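# Cubic convergence of a Levenberg-Marquardt type method under Hölderian error bounds of any order below the smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step Levenberg-Marquardt method of Amini and Rostami converges cubically, with one Jacobian per iteration, if the Jacobian is Lipschitz continuous and $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$ near a solution. We obtain the same local rate for every map of class $C^{p,\nu}$ that satisfies $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)^q$ with $q<p+\nu$. Solutions need not be isolated and $F$ need not be analytic. Our method takes $p,\nu,q$ as inputs and is analyzed in exact arithmetic. An iteration uses one Jacobian and a number of function values that depends on the parameters and the numerical corank, but not otherwise on the dimension. A run started near a solution needs only linear algebra, apart from a number of polynomial subproblems that is bounded independently of $F$ and of the starting point. The condition $q<p+\nu$ is sharp: for $q=p+\nu$, no deterministic method with boundedly many evaluations per iteration is locally superlinear on the whole class.

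*Keywords:* Nonlinear equations, Levenberg-Marquardt method, Hölderian error bound, Deflation, Cubic convergence.

## 1. Introduction

We study the system

$$F(x)=0,\tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ has a continuous Jacobian $J$ and a nonempty solution set $X^*$. Norms are Euclidean, and $F_k=F(x_k)$, $J_k=J(x_k)$. The Levenberg-Marquardt (LM) step $d_k$ solves

$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k.\tag{2}$$

Its local theory rests on an error bound

$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)^q\quad\text{for all $x$ near a solution }x^*.\tag{3}$$

For $q=1$ and Lipschitz continuous $J$, quadratic convergence is due to Yamashita and Fukushima [19] and to Fan and Yuan [8]. Fan [5] added an approximate LM step, which solves (2) with $F(x_k+d_k)$ in place of $F_k$, and obtained cubic convergence. She later allowed several such steps [6] and a line search [7]. Amini and Rostami [2, Theorem 4.5] proved cubic convergence with an adaptive exponent in $\lambda_k$.

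The case $q=1$ excludes even $F(x)=x^2$. For $q>1$, the LM method was analyzed by Ahookhosh et al. [1] and the two-step method by Zheng, Chen and Tang [21]. The recent superlinear convergence theorem of Symoens, Rahimi and Ahookhosh [17, Theorem 1] requires $q(q-1)<\nu$, where $\nu\le1$ is the Hölder exponent of $J$. At $q=2$ the method of [2] can be no faster than linear, however smooth $F$ is (Example 5.1).

Two other lines of work treat stronger degeneracy. Tensor methods [14, 15] replace the linear model by a polynomial. For uniformly convex minimization they are superlinear when the accuracy of the model exceeds the order of growth [4, 18], but they solve a polynomial subproblem in every iteration. Deflation methods add equations built from derivatives. They restore quadratic convergence at isolated roots of polynomial or analytic systems [9, 11], and have been extended to nonisolated roots [10, 20]. For merely smooth maps, deflation can lead to a manifold that is not contained in $X^*$ (Example 5.2).

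In this paper we extend the cubic convergence theorem of [2] from $p=\nu=q=1$ to all maps of class $C^{p,\nu}$ that satisfy (3) with $q<p+\nu$. Here $C^{p,\nu}$ means that the derivatives of order $p\ge1$ are Hölder continuous with exponent $\nu\in(0,1]$. Given these exponents and a starting point close enough to $x^*$, our algorithm converges to a solution $x^\infty$, and

$$\|x_{k+1}-x^\infty\|\le C\,\mathrm{dist}(x_k,X^*)^3\qquad(k\ge0).$$

It still evaluates one Jacobian per iteration. The price is a larger number of function values, which for fixed numerical corank does not grow with $n$.

The algorithm combines known devices: the approximate LM steps of [5, 6], the classical Lyapunov-Schmidt reduction, a polynomial model as in tensor methods, and deflation by Schur complements as in [9]. The rank sequences that govern deflation go back to Thom and Boardman [3]. The main new point is that a fixed number of two-step LM iterations on deflations of the model solves every model problem of the run, with a uniformly bounded number of exceptions. The proof shows that an exception can occur only near one of finitely many scales attached to the limit point.

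Section 2 describes the algorithm and Section 3 proves global convergence. Section 4 contains the main theorem. Section 5 gives examples and shows that the condition $q<p+\nu$ cannot be relaxed.

## 2. The algorithm

Let $\sigma=p+\nu$ and $1\le q<\sigma$. Choose a pivot threshold $\tau>0$ and numbers $a,b,\theta$ with

$$q<a<b,\qquad \theta>1,\qquad b\theta<\sigma.\tag{4}$$

Put $\nu_1=\min\{1,\sigma-1\}$ and

$$R=\Big\lceil\frac{\log(3b)}{\log\theta}\Big\rceil,\qquad K=\Big\lceil\frac{\sigma\theta^{R-1}}{\nu_1}\Big\rceil,\qquad T=\lceil\log_3(p+1)\rceil .$$

Empty vectors and matrices are allowed throughout.

**Reduction.** Let $0<\|F(x)\|<1$. Apply Gaussian elimination with complete pivoting to $J(x)$, and stop when all remaining entries have modulus less than $\tau$. The number $\kappa$ of remaining columns is the *numerical corank*. We call the choice of pivot rows and columns a *splitting*.

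Write points of $\mathbf R^n$ as $(w,u)$, where $w$ contains the pivot variables and $u\in\mathbf R^\kappa$, and let $x=(w^0,u_0)$. Let $G$ consist of the components of $F$ in the pivot rows. Put $B=\partial_wG(x)$ and $\lambda=\|F(x)\|$. For any $u$, define $z(u)=(w^K,u)$ by the approximate LM steps

$$w^{l+1}=w^l-(B^TB+\lambda I)^{-1}B^TG(w^l,u),\qquad l=0,\dots,K-1.\tag{5}$$

Computing $F(z(u))$ takes $K+1$ function values and no new Jacobian.

**Candidates for a polynomial model.** Let $P:\mathbf R^\kappa\to\mathbf R^n$ be a polynomial map of degree at most $p$. There are

$$N=\binom{p+\kappa}{p}$$

tuples $(m_1,\dots,m_p)$ of nonnegative integers with sum at most $\kappa$. For each tuple, start with $H_1=P$ and the empty map $g^{(0)}$, and perform the following *levels* $i=1,\dots,p$.

1. Form the Jacobian of the stacked map $(g^{(i-1)},H_i)$ and eliminate with the pivots already chosen, whose rows are those of $g^{(i-1)}$. The Schur complement in the nonpivot rows and columns is the *active matrix*. Its entries are rational functions of the variable $v\in\mathbf R^\kappa$.
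2. Perform $m_i$ more elimination steps. Each time, take as pivot the first entry of the current active matrix that has largest modulus at $v=0$.
3. Obtain $g^{(i)}$ by appending to $g^{(i-1)}$ the components of $H_i$ that supplied these pivots. Let $H_{i+1}$ list the entries of the remaining active matrix.

Thus $H_i$ and $g^{(i)}$ depend only on derivatives of $P$ of order at most $i-1$. By the definition of a Schur complement,

$$H_i'(v)=S_i(v)+E_i(v)\,(g^{(i)})'(v).\tag{6}$$

Here every entry of $S_i$ is zero or a component of $H_{i+1}$. The matrix $E_i$ is the product of the pivot columns of $H_i'$ and the inverse of the pivot block of $(g^{(i)})'$.

Put $g=g^{(p)}$. Starting from $v=0$, apply $T$ iterations of the two-step LM method of [5]:

$$y=v-A^\sharp g(v),\qquad v^+=y-A^\sharp g(y),\tag{7}$$

where $A=g'(v)$ and $A^\sharp=(A^TA+\|g(v)\|I)^{-1}A^T$. If $g(v)=0$, set $v^+=v$. The final point is a *candidate* for $P$. A tuple is discarded if a required pivot does not exist or a division by zero occurs. Computing the candidates takes no evaluation of $F$.

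**Algorithm 2.1 (The trial point)**

Input: $x$ with $0<\|F(x)\|<1$, and $J(x)$.

Step 1. Compute the splitting $x=(w^0,u_0)$. For $j=0,\dots,R$ put

$$\varepsilon_j=\|F(x)\|^{\theta^j},\qquad \delta_j=\varepsilon_j^{1/a},\qquad \Delta_j=\varepsilon_j^{1/b}.$$

Step 2. For $j=0,\dots,R-1$ perform the following *cycle*.

(a) Compute the polynomial map $P_j$ of degree at most $p$ that interpolates $v\mapsto F(z(u_j+v))$ at the $N$ points $\Delta_j\beta/p$, where $\beta\in\mathbf N_0^\kappa$ and $|\beta|\le p$. These points form the standard unisolvent lattice of a simplex.

(b) Let $v_j$ be a candidate for $P_j$, if there is one, such that

$$\|v_j\|\le\Delta_j,\qquad \|P_j(v_j)\|\le\varepsilon_{j+1}/2.\tag{8}$$

(c) If there is none, call the cycle *exceptional*. Find $v_j$ such that

$$\|v_j\|\le\delta_j,\qquad \|P_j(v_j)\|\le\varepsilon_{j+1}/2,\tag{9}$$

for instance by minimizing $\|P_j\|^2$ over this ball. If (9) has no solution, report failure.

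(d) Set $u_{j+1}=u_j+v_j$.

Step 3. Return $z(u_R)$.

Since $\delta_j<\Delta_j$, (9) implies (8). The smaller radius in (9) is what will allow us to count the exceptional cycles.

**Algorithm 2.2 (The complete method)**

Input: $x_0\in\mathbf R^n$, $\mu_0\ge\mu_{\min}>0$ and $\eta\in(0,1)$. For $k=0,1,\dots$ do the following.

Step 1. If $F_k=0$, stop. Otherwise compute $J_k$.

Step 2. If $\|F_k\|<1$, run Algorithm 2.1 at $x_k$. If it returns a point $z$ with $\|F(z)\|\le\|F_k\|/2$, set $x_{k+1}=z$, $\mu_{k+1}=\mu_k$ and begin the next iteration.

Step 3. If $J_k^TF_k=0$, stop. Otherwise solve (2) with $\lambda_k=\mu_k\|F_k\|$ and compute

$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2}.$$

Step 4. If $r_k\ge\eta$, set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\max\{\mu_k/4,\mu_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=4\mu_k$.

## 3. The global convergence

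The global result of [2] carries over under the same hypothesis, by the usual trust region argument.

**Assumption 3.1.** $F$ and $J$ are Lipschitz continuous on $\mathbf R^n$ with constant $L$.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.2 either stops at a point where $J^TF=0$, or satisfies $\|J_k^TF_k\|\to0$.*

*Proof.* Suppose that the algorithm does not stop. We have $\|J_k\|\le L$, and (2) gives

$$Pred_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2\ge-F_k^TJ_kd_k\ge\frac{\|J_k^TF_k\|^2}{L^2+\lambda_k}.\tag{10}$$

Hence $\|F_k\|$ is nonincreasing. If it tends to zero, we are done. Otherwise $\|F_k\|\ge f>0$, and Step 2 succeeds only finitely often.

Since $\|d_k\|\le L/\mu_{\min}$, there is a constant $C$ with

$$|Ared_k-Pred_k|\le L\|d_k\|^2\big(2\|F_0\|+L\|d_k\|^2\big)\le C\|d_k\|^2.$$

So $|r_k-1|\le C/(2\mu_kf)$, and the step is accepted whenever $\mu_k$ exceeds a fixed constant. Therefore $\mu_k$ and $\lambda_k$ are bounded and infinitely many steps are accepted. The sum of $Pred_k$ over the accepted steps is at most $\|F_0\|^2/\eta$, so $J_k^TF_k\to0$ along them by (10). Rejected steps leave $x_k$ unchanged, and the assertion follows. □

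## 4. Local convergence rate of Algorithm 2.2

**Assumption 4.1.** On a neighborhood of $x^*\in X^*$, the map $F$ is of class $C^{p,\nu}$ and satisfies (3), where $c>0$ and $1\le q<\sigma=p+\nu$.

For $p=\nu=q=1$ this is the hypothesis of [2]. Any upper bound for the exponent in (3) may be used as $q$, provided it is less than $\sigma$. By the Łojasiewicz inequality [12], a real analytic map satisfies the assumption at each of its zeros, with suitable exponents.

Outside Lemma 4.4, $C$ denotes constants that depend only on $F$, $x^*$ and the parameters.

The block $B$ selected at $x$ satisfies $|\det B|\ge\tau^{n-\kappa}$. There are finitely many splittings, so for $x$ near $x^*$ the same block of $J(x^*)$ is nonsingular. For each such splitting, the implicit function theorem gives a map $\psi$ of class $C^{p,\nu}$ such that, near $x^*$, the equation $G(w,u)=0$ is equivalent to $w=\psi(u)$. The reduced map

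$$\Phi(u)=F(\psi(u),u)$$

is also of class $C^{p,\nu}$. It depends on $x$ only through the splitting. Solutions of (1) near $x^*$ are exactly the points $(\psi(u),u)$ with $\Phi(u)=0$.

In Lemmas 4.1-4.3, Assumption 4.1 holds and $x\notin X^*$ is sufficiently close to $x^*$.

**Lemma 4.1.** *We have $\|w^0-\psi(u_0)\|\le C\varepsilon_0$. If $\|u-u_0\|\le R\Delta_0$, then*

$$\|z(u)-(\psi(u),u)\|\le C\Delta_{R-1}^\sigma .$$

*Proof.* The first estimate follows from the mean value formula for $G(\cdot,u_0)$, whose Jacobian is close to a fixed nonsingular matrix.

Put $e_l=w^l-\psi(u)$. Since $\psi$ is Lipschitz and $\varepsilon_0\le\Delta_0$, we have $\|e_0\|\le C\Delta_0$. As long as $\|e_l\|\le\|e_0\|$, the segment from $(\psi(u),u)$ to $(w^l,u)$ lies within $C\Delta_0$ of $x$. As $J$ is Hölder continuous with exponent $\nu_1$,

$$\|G(w^l,u)-Be_l\|\le C\Delta_0^{\nu_1}\|e_l\|.$$

Moreover $\|(B^TB+\lambda I)^{-1}B^T\|\le C$ and $\|I-(B^TB+\lambda I)^{-1}B^TB\|\le C\lambda\le C\Delta_0$. So (5) gives

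$$\|e_{l+1}\|\le C\Delta_0^{\nu_1}\|e_l\|\le\|e_l\|.$$

By induction, $\|e_K\|\le C\Delta_0^{\nu_1K}\le C\Delta_0^{\sigma\theta^{R-1}}=C\Delta_{R-1}^\sigma$. □

**Lemma 4.2.** *In every cycle $j$ that is reached,*

$$\|\partial^\alpha P_j(v)-\partial^\alpha\Phi(u_j+v)\|\le C\Delta_j^{\sigma-|\alpha|}\qquad(\|v\|\le\Delta_j,\ |\alpha|\le p).\tag{11}$$

*Proof.* The Taylor polynomial $\widetilde P$ of degree $p$ of $v\mapsto\Phi(u_j+v)$ at $0$ satisfies (11). Since $\|u_j-u_0\|\le j\Delta_0$, Lemma 4.1 shows that $\|P_j-\widetilde P\|\le C\Delta_j^\sigma$ at the interpolation points.

Thus the polynomial $s\mapsto(P_j-\widetilde P)(\Delta_js)$ is bounded by $C\Delta_j^\sigma$ on a fixed unisolvent set. Its derivatives obey a bound of the same form on the unit ball. Scaling back proves (11). □

**Lemma 4.3.** *Algorithm 2.1 does not fail. In every cycle there is a $v$ with*

$$\|v\|\le\delta_j/2,\qquad\|P_j(v)\|\le\varepsilon_{j+1}/4,\tag{12}$$

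*and the returned point $z$ satisfies*

$$\|F(z)\|\le\varepsilon_R\le\|F(x)\|^{3b},\qquad\|z-x\|\le C\|F(x)\|^{1/b}.\tag{13}$$

*Proof.* By (4), as $x\to x^*$ we have

$$\varepsilon_j^{1/q}=o(\delta_j),\qquad \Delta_j^\sigma=o(\Delta_j^{b\theta})=o(\varepsilon_{j+1}).\tag{14}$$

Lemma 4.1 gives $\|\Phi(u_0)\|\le C\varepsilon_0$. Suppose that $\|\Phi(u_j)\|\le C\varepsilon_j$. Applying (3) at $(\psi(u_j),u_j)$, we find a zero $\bar u$ of $\Phi$ with $\|\bar u-u_j\|\le C\varepsilon_j^{1/q}$. By (11) and (14), $v=\bar u-u_j$ satisfies (12).

Hence the cycle produces a vector $v_j$ satisfying (8), and

$$\|\Phi(u_{j+1})\|\le\varepsilon_{j+1}/2+C\Delta_j^\sigma\le3\varepsilon_{j+1}/4 .$$

This completes the induction. Lemma 4.1 now gives

$$\|F(z)\|\le3\varepsilon_R/4+C\Delta_{R-1}^\sigma\le\varepsilon_R,$$

and $\theta^R\ge3b$ by the choice of $R$. The bound on $\|z-x\|$ follows from $\|u_R-u_0\|\le R\Delta_0$, Lemma 4.1 and the Lipschitz continuity of $\psi$. □

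The next lemma concerns polynomials only. A *path* is a possibly unfinished execution of the levels of Section 2, in which the numbers $m_i$ and the pivot positions are chosen freely. For a polynomial map $Q:\mathbf R^\kappa\to\mathbf R^n$ of degree at most $p$, consider all paths whose pivots are nonzero at $v=0$. Let $\mathcal T(Q)$ be the set of moduli, at $v=0$, of all entries of all active matrices on these paths. Since $\kappa\le n$, there is a number $M_0=M_0(n,p)$ such that

$$|\mathcal T(Q)|\le M_0\quad\text{for every }Q.\tag{15}$$

Put

$$\gamma=\min\{\nu,\ b/a-1,\ \theta-1,\ \sigma-b\theta\}>0 .$$

We write $\mathrm{jet}_vP$ for the vector of all partial derivatives of $P$ at $v$ of orders $0,\dots,p$.

**Lemma 4.4.** *There is $\zeta=\zeta(n,p,\gamma)\in(0,1)$ such that for every $\Gamma\ge1$ there is $\Delta_*>0$ with the following property. Let $0<\Delta\le\Delta_*$ and $\kappa\le n$. Let $P,Q:\mathbf R^\kappa\to\mathbf R^n$ be polynomial maps of degree at most $p$, with $Q(0)=0$ and $\|\mathrm{jet}_0Q\|\le\Gamma$. Suppose that some $v^*$ satisfies*

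$$\|v^*\|\le\Gamma\Delta^{1+\gamma},\qquad\|\partial^\alpha P(v^*)-\partial^\alpha Q(0)\|\le\Gamma\Delta^{\sigma-|\alpha|}\quad(|\alpha|\le p),\tag{16}$$

*and that*

$$\mathcal T(Q)\cap(\Delta^\sigma,\Delta^\zeta)=\emptyset .\tag{17}$$

*Then some candidate $\hat v$ for $P$ satisfies $\|\hat v\|\le\Delta$ and $\|P(\hat v)\|\le\Delta^{\sigma-\gamma}/2$.*

*Proof.* Put $\omega=\Delta^\zeta$.

*Step 1: uniform bounds.* Fix a path. Consider the entries of its active matrices, of $H_i$ and $g^{(i)}$, and of the inverse pivot blocks, together with their first and second derivatives in $v$. Each is a fixed rational function of $\mathrm{jet}_vP$. More precisely, it is a polynomial in the jet variables and the reciprocals of the pivots. Indeed, the determinant of a pivot block is the product of its pivots up to sign. Also, by induction over the pivots, this form is preserved by differentiation in $v$ or in the jet variables.

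For given $n$ and $p$ only finitely many such functions occur. Hence there are $m=m(n,p)\ge1$ and $C_0=C_0(n,p,\Gamma)\ge2$ such that these functions and their gradients in the jet variables are bounded by

$$\Lambda=C_0\,\omega^{-m}$$

at every jet within distance one of $\mathrm{jet}_0Q$ where all pivots have modulus at least $\omega/2$.

Call the path *good* if its pivots have modulus at least $\omega$ at $\mathrm{jet}_0Q$. For a good path, no pivot can fall to modulus $\omega/2$ on a segment from $\mathrm{jet}_0Q$ of length less than $\omega/(2\Lambda)$. Since $\omega/(2\Lambda)\ge\Lambda^{-2}$, all the functions above are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on the ball of radius $\Lambda^{-2}$ about $\mathrm{jet}_0Q$.

Write $X\lesssim Y$ if $X\le C'\Lambda^{m'}Y$, where $C'=C'(n,p,\Gamma)$ and $m'=m'(n,p)$. Only finitely many factors $C'\Lambda^{m'}$ occur below. Choose $\zeta$ so that $\zeta mm'\le\gamma/4$ for all of them. Then choose $\Delta_*$ so that each factor is at most $\Delta^{-\gamma/2}/2$. In particular, a quantity $\lesssim\Delta^\gamma$ is smaller than each of the fixed negative powers of $\Lambda$ with which we compare it.

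By (16),

$$\|\mathrm{jet}_vP-\mathrm{jet}_0Q\|\lesssim\Delta^\nu\qquad(\|v\|\le\Delta).\tag{18}$$

So, along a good path, the bounds above apply to $P$ throughout the ball $\|v\|\le\Delta$.

*Step 2: choice of the tuple.* Run the pivoting rule for $P$, and follow the same path for $Q$. Suppose that the path so far is good. By (18), corresponding entries of the two active matrices at $0$ differ by $\lesssim\Delta^\nu$, hence by less than $\omega/4$. By (17), each entry for $Q$ has modulus at least $\omega$ or at most $\Delta^\sigma<\omega/4$.

If some entry for $Q$ has modulus at least $\omega$, then so does the entry for $Q$ in the position selected for $P$. We take this pivot, and the path remains good. If there is no such entry, we end the level.

This defines a tuple $(m_1,\dots,m_p)$ whose path is good. For $Q$, all components of $H_1(0),\dots,H_{p+1}(0)$ have modulus at most $\Delta^\sigma$.

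From now on, $H_i$ and $g^{(i)}$ belong to $P$ and this tuple. They involve only derivatives of order at most $i-1$, and $g^{(i)}$ consists of components of $H_1,\dots,H_i$. So (16) and the Lipschitz bounds give

$$\|H_i(v^*)\|\lesssim\Delta^{\sigma+1-i}\quad(i\le p+1),\qquad\|g^{(i)}(v^*)\|\lesssim\Delta^{\sigma+1-i}\quad(i\le p).\tag{19}$$

In particular, $\|g(0)\|\lesssim\Delta^{1+\nu}+\|v^*\|\lesssim\Delta^{1+\gamma}$.

*Step 3: the LM iterations.* On $\|v\|\le\Delta$ the matrix $g'$ has full row rank, and the norm of its pseudoinverse and its Lipschitz constant are $\lesssim1$. With $e=\|g(v)\|>0$, the matrices in (7) satisfy

$$\|A^\sharp\|\lesssim1,\qquad\|I-AA^\sharp\|=\|e(AA^T+eI)^{-1}\|\lesssim e .$$

Hence $\|y-v\|\lesssim e$, $\|g(y)\|\lesssim e^2$ and $\|v^+-y\|\lesssim e^2$. On the segment from $y$ to $v^+$ we have $\|g'-A\|\lesssim e$, so

$$\|g(v^+)\|\lesssim\|(I-AA^\sharp)g(y)\|+e\|v^+-y\|\lesssim e^3 .$$

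By induction, all points generated in the $T$ iterations have norm $\lesssim\Delta^{1+\gamma}$ and so stay in the ball. Since $3^T\ge\sigma$, the candidate satisfies

$$\|\hat v\|\lesssim\Delta^{1+\gamma},\qquad\|g(\hat v)\|\lesssim\Delta^\sigma .\tag{20}$$

This also holds if $g$ is empty, when $\hat v=0$. In particular $\|\hat v\|\le\Delta$.

*Step 4: the value of $P$ at the candidate.* Let $\chi(v)\in\mathbf R^\kappa$ consist of $g(v)$ and the nonpivot coordinates of $v$. On $\|v\|\le\Delta$ we have $\|\chi'(v)^{-1}\|\lesssim1$ and $\|\chi'(0)^{-1}\chi'(v)-I\|\lesssim\Delta$. The second estimate shows that $\chi$ is injective there.

Define a curve by

$$\xi(0)=v^*,\qquad\chi'(\xi(t))\,\xi'(t)=\chi(\hat v)-\chi(v^*).$$

By (16) and (20), its speed is $\lesssim\Delta^{1+\gamma}$. So it exists on $[0,1]$ and stays in the ball, and injectivity gives $\xi(1)=\hat v$. The map $g\circ\xi$ is affine. Therefore (19) and (20) give

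$$\|(g^{(i)}\circ\xi)'\|=\|g^{(i)}(\hat v)-g^{(i)}(v^*)\|\lesssim\Delta^{\sigma+1-i}.\tag{21}$$

Put $h_i=\max_{0\le t\le1}\|H_i(\xi(t))\|$. By (19) and the Lipschitz bound, $h_{p+1}\lesssim\Delta^\nu$. For $i\le p$, integrate (6) along the curve and use (19) and (21) to obtain

$$h_i\lesssim\Delta^{\sigma+1-i}+\Delta\,h_{i+1}.$$

Downward induction gives $h_i\lesssim\Delta^{\sigma+1-i}$. Thus $\|P(\hat v)\|\le h_1\lesssim\Delta^\sigma$, and so $\|P(\hat v)\|\le\Delta^{\sigma-\gamma}/2$. □

We can now prove the main result. An *operation* is an exact arithmetic operation, a comparison, or the evaluation of a real power. If the algorithm stops at a solution, we extend its sequence as a constant one.

**Theorem 4.5.** *Let Assumption 4.1 hold. There are a neighborhood $U$ of $x^*$ and a constant $C$ such that, for every $x_0\in U$, Algorithm 2.2 has the following properties.*

(a) *The sequence $\{x_k\}$ converges to a solution $x^\infty$ of (1), and for all $k\ge0$,*

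$$\|x_{k+1}-x^\infty\|\le C\,\mathrm{dist}(x_k,X^*)^3\le C\|x_k-x^\infty\|^3 .$$

(b) *Iteration $k$ uses one Jacobian and, besides $F_k$, at most*

$$\Big(R\binom{p+\kappa_k}{p}+1\Big)(K+1)$$

*function values, where $\kappa_k$ is the numerical corank at $x_k$. If $n\tau$ is less than every positive singular value of $J(x^*)$, then $\kappa_k\le n-\operatorname{rank}J(x^*)$.*

(c) *The whole run has at most $M$ exceptional cycles, where $M$ depends only on $n,p,\nu,a,b,\theta$. If $x^*$ is an isolated solution, it has none. Apart from solving (9) in exceptional cycles, an iteration takes $O(n^3)$ operations, with a constant that depends only on $\kappa_k$ and the parameters.*

*Proof.* (a) Put $D_k=\|F_k\|^{1/b}$. While $x_k$ lies in a sufficiently small ball about $x^*$, Lemma 4.3 shows that Step 2 succeeds and that

$$\|x_{k+1}-x_k\|\le CD_k,\qquad D_{k+1}\le\|F_k\|^3\le D_k/2 .$$

The total displacement is then at most $2CD_0$. So, for $U$ small, all iterates stay in that ball. They converge to a point $x^\infty\in X^*$, and

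$$\|x_k-x^\infty\|\le2CD_k.\tag{22}$$

Hence $\|x_{k+1}-x^\infty\|\le2C\|F_k\|^3$, and (a) follows because $F$ is Lipschitz near $x^*$.

(b) Algorithm 2.1 evaluates $F(z(u))$ at $RN+1$ points, each at a cost of $K+1$ function values.

Subtracting the final Schur complement from the nonpivot block of $J_k$ leaves a matrix of rank $n-\kappa_k$. This changes $J_k$ by at most $n\tau$ in norm. So at most $n-\kappa_k$ singular values of $J_k$ exceed $n\tau$, and the bound on $\kappa_k$ follows from the continuity of singular values.

(c) List the cycles of all iterations in their order of execution. If a cycle has radius $\Delta$, the next has radius at most $\Delta^\theta$. Within an iteration this is the definition of the radii. Between iterations it follows from $\|F_{k+1}\|\le\varepsilon_R$.

Suppose that cycle $j$ of iteration $k$ is exceptional, and put $\Delta=\Delta_j$. In the splitting of this iteration, write $x^\infty=(w^\infty,u^\infty)$. Let $Q$ be the Taylor polynomial of degree $p$ of $v\mapsto\Phi(u^\infty+v)$ at $0$. Then $Q(0)=0$ and $\|\mathrm{jet}_0Q\|\le C$.

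Put $v^*=u^\infty-u_j$. By (8), (9) and (22),

$$\|v^*\|\le\delta_j+\sum_{i=j+1}^{R-1}\Delta_i+\|x_{k+1}-x^\infty\|\le\Delta^{b/a}+C\Delta^\theta\le C\Delta^{1+\gamma}\le\Delta .$$

So Lemma 4.2 applies at $v^*$, and (16) holds for $P=P_j$ with a constant $\Gamma$ independent of $x_0$, $k$ and $j$. Shrink $U$ so that all radii are at most the corresponding $\Delta_*$.

If (17) held, Lemma 4.4 would give a candidate satisfying (8), since $\Delta^{\sigma-\gamma}\le\Delta^{b\theta}=\varepsilon_{j+1}$. The cycle is exceptional, so (17) fails. Thus some $t\in\mathcal T(Q)\cap(0,1)$ satisfies

$$\frac1\sigma\log\frac1t<\log\frac1\Delta<\frac1\zeta\log\frac1t.\tag{23}$$

For a given run, $x^\infty$ is fixed and $Q$ depends only on the splitting. There are at most $4^n$ splittings, so by (15) at most $4^nM_0$ numbers $t$ can occur. From one cycle to the next, $\log(1/\Delta)$ grows by a factor of at least $\theta$. Hence each $t$ satisfies (23) for at most $1+\log(\sigma/\zeta)/\log\theta$ cycles, and we may take

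$$M=4^nM_0\Big(1+\frac{\log(\sigma/\zeta)}{\log\theta}\Big).$$

If $x^*$ is isolated, then $x^\infty=x^*$ for $U$ small. The numbers $t$ then form a finite set independent of $x_0$. After shrinking $U$, the right inequality in (23) fails in every cycle.

Finally, the splitting and the factorization in (5) take $O(n^3)$ operations, and each step (5) takes $O(n^2)$. For fixed $\kappa_k$ and $p$, the interpolation and the candidates take $O(n)$ operations per cycle. Indeed, the active matrices have $O(n)$ entries, each involving at most $\kappa_k+1$ components of $P_j$. □

The neighborhood $U$ does not depend on $\mu_0$. So the theorem also applies, from some index on, to any run that has an accumulation point satisfying Assumption 4.1.

To bound the cost of the exceptional cycles, we use the following case of a theorem of Renegar [13]. Fix the number of variables and the number and degrees of the inequalities in a polynomial system. Given such a system with a solution in the unit ball, and $\rho\in(0,1)$, one can compute in $O(\log\log(3+1/\rho))$ operations a list of boundedly many points, one of which is within $\rho$ of a solution.

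**Corollary 4.6.** *Under Assumption 4.1, Algorithm 2.2 can be implemented so that it reaches $\|F_k\|\le\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations and operations as $\varepsilon\to0$, uniformly for $x_0$ near $x^*$.*

*Proof.* By (13), $O(\log\log(1/\varepsilon))$ iterations suffice. In an exceptional cycle, apply Renegar's algorithm to (12) with $\rho=\varepsilon_{j+1}^2$. By (11), $P_j$ is Lipschitz with constant $C$ on $\|v\|\le\Delta_j$. So one of the computed points satisfies (9) when $x_0$ is close enough to $x^*$.

While $\|F_k\|>\varepsilon$ we have $\rho\ge\varepsilon^{2\theta^R}$, so this takes $O(\log\log(1/\varepsilon))$ operations. By Theorem 4.5(c), it is done at most $M$ times. □

## 5. Examples and sharpness

We report no numerical experiments, and we have not analyzed rounding errors. The bound $M$ is large and has not been optimized.

To indicate the evaluation cost, take $q=2$, $p=4$, $\nu=1$, $a=2.01$, $b=2.02$ and $\theta=2.47$. Then $R=2$ and $K=13$. Theorem 4.5(b) gives at most 154 function values per iteration for corank one and 434 for corank two. The experiments in [2] count one Jacobian as $n\approx1000$ function values. When $q=1$ and $J$ is Lipschitz, the method of [2], with its two function values, remains the cheaper choice.

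**Example 5.1.** Let $F(x)=x^2$ and $x>0$. For any $\lambda>0$, the LM step leads to a point $y\in[x/2,x]$. The approximate step is $-2xy^2/(4x^2+\lambda)$, and the method of [2] multiplies it by at most $1+\lambda/(4x^2)$. The next iterate is therefore at least $y-y^2/(2x)\ge3x/8$, so convergence is at best linear. Theorem 4.5 applies with $q=p=2$ and $\nu=1$.

**Example 5.2.** Let $\varphi\in C^\infty(\mathbf R)$ vanish exactly on a Cantor set, and let $F(s,t)=(t^2-\varphi(s)^2,\,0)$. Then

$$\|F(s,t)\|=|t-\varphi(s)|\,|t+\varphi(s)|\ge\mathrm{dist}((s,t),X^*)^2,$$

so Theorem 4.5 applies at every solution. At a point $(s^*,0)$ with $\varphi(s^*)=0$, deflation of $F$ yields the equation $t=0$. All derivatives of $F$ along this line vanish at $(s^*,0)$, so further levels yield no pivot. Yet no segment of the line consists of solutions. This is why Lemma 4.4 estimates the residual on the deflated set instead of asserting that it vanishes.

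It remains to show that $q<p+\nu$ is necessary. A *deterministic method* on $\mathbf R$ chooses each evaluation point from its starting point and the values of $F$ and its derivatives at earlier evaluation points. We count its iterates among the evaluation points. The proof adapts the adversary argument for the optimality of bisection [16].

**Theorem 5.1.** *Let $p\ge1$, $0<\nu\le1$ and $\sigma=p+\nu$. For every deterministic method there is $F\in C^{p,\nu}(\mathbf R)$, with a single zero $x^*$, that satisfies (3) with $q=\sigma$ and has the following property. For every rational starting point there is $\beta\in(0,1)$ such that the evaluation points $t_0,t_1,\dots$ satisfy $|t_l-x^*|\ge\beta^{l+1}$ for all $l$.*

*In particular, a method with boundedly many evaluations per iteration does not converge R-superlinearly to $x^*$ from any rational starting point.*

*Proof.* Let $h\in C^\infty(\mathbf R)$ be nondecreasing, with $h=0$ on $[-1,1]$ and $h(s)=\operatorname{sign}s$ for $|s|\ge2$. Put $\rho_i=8^{-i}$, $c_1=0$ and $c_{i+1}=c_i\pm\rho_i/2$, with signs to be chosen. Define

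$$F(x)=\sum_{i\ge1}\rho_i^\sigma\,h\Big(\frac{x-c_i}{\rho_i}\Big).$$

Let $I_i$ and $I_i'$ be the closed intervals with center $c_i$ and radii $\rho_i$ and $2\rho_i$. Then $I'_{i+1}$ lies in the interior of $I_i$. Let $x^*$ be the common point of these intervals.

The series and its derivatives up to order $p$ converge uniformly. The $p$th derivatives of its terms have a common $\nu$-Hölder constant and disjoint supports. Hence $F\in C^{p,\nu}(\mathbf R)$.

Every term is nondecreasing and vanishes at $x^*$. If $x\in I_i\setminus I_{i+1}$, then $x\notin I'_{i+2}$ and $|x-x^*|\le2\rho_i$, so

$$|F(x)|\ge\rho_{i+2}^\sigma\ge(|x-x^*|/128)^\sigma .$$

Thus $x^*$ is the only zero, and (3) holds on $I_1$ with $q=\sigma$.

Number the rational starting points by $m=0,1,\dots$. At stage $i=2^m(2l+1)$, consider the evaluation point $t$ with index $l$ in run $m$. Choose $c_{i+1}=c_i-\rho_i/2$ if $t\ge c_i$, and $c_{i+1}=c_i+\rho_i/2$ otherwise. If the run has ended, choose either sign.

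Then $\mathrm{dist}(t,I'_{i+1})\ge\rho_i/4$. Near $t$, each term with index $i'>i$ equals $\rho_{i'}^\sigma\operatorname{sign}(t-c_{i+1})$, whatever signs are chosen later. So $F$ is now determined near $t$. Earlier evaluations of a run belong to earlier stages, so the construction is well defined and consistent with the final $F$.

Finally, $|t-x^*|\ge\frac14\,8^{-2^m(2l+1)}$. The assertion follows with $\beta=8^{-2^{m+1}}$. □

## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, *Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity.* Adv. Comput. Math. **45** (2019), 2771-2806.

[2] K. Amini and F. Rostami, *A modified two steps Levenberg-Marquardt method for nonlinear equations.* J. Comput. Appl. Math. (2015), doi:10.1016/j.cam.2015.04.040.

[3] J. M. Boardman, *Singularities of differentiable maps.* Publ. Math. IHÉS **33** (1967), 21-57.

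[4] N. Doikov and Yu. Nesterov, *Local convergence of tensor methods.* Math. Program. **193** (2022), 315-336.

[5] J. Fan, *The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence.* Math. Comp. **81** (2012), 447-466.

[6] J. Fan, *A Shamanskii-like Levenberg-Marquardt method for nonlinear equations.* Comput. Optim. Appl. **56** (2013), 63-80.

[7] J. Fan, *Accelerating the modified Levenberg-Marquardt method for nonlinear equations.* Math. Comp. **83** (2014), 1173-1187.

[8] J. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption.* Computing **74** (2005), 23-39.

[9] M. Giusti and J.-C. Yakoubsohn, *Approximation numérique de racines isolées multiples de systèmes analytiques.* arXiv:1809.05446.

[10] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation.* Found. Comput. Math. **13** (2013), 371-403.

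[11] A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems.* Theoret. Comput. Sci. **359** (2006), 111-122.

[12] S. Łojasiewicz, *Sur le problème de la division.* Studia Math. **18** (1959), 87-136.

[13] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae.* SIAM J. Comput. **21** (1992), 1008-1025.

[14] Y. Nabou and I. Necoara, *Regularized higher-order Taylor approximation methods for nonlinear least-squares.* arXiv:2503.02370.

[15] R. B. Schnabel and P. D. Frank, *Tensor methods for nonlinear equations.* SIAM J. Numer. Anal. **21** (1984), 815-843.

[16] K. Sikorski, *Bisection is optimal.* Numer. Math. **40** (1982), 111-117.

[17] B. Symoens, M. Rahimi and M. Ahookhosh, *Inexact Levenberg-Marquardt methods under Hölder metric subregularity.* arXiv:2507.16461.

[18] K. Welzel, Y. Liu, R. A. Hauser and C. Cartis, *Local convergence of adaptively regularized tensor methods.* arXiv:2510.25643.

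[19] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method.* Comput. Suppl. **15** (2001), 239-249.

[20] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too.* arXiv:2101.09180.

[21] L. Zheng, L. Chen and Y. Tang, *Convergence rate of the modified Levenberg-Marquardt method under Hölderian local error bound.* Open Math. (2022), doi:10.1515/math-2022-0485.
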